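# Tanh Networks with Invariant Decisions are Layerwise Equivariant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much symmetry a deep network must show at its output before its layers are forced to be equivariant. Shahverdi, Marchetti, Bökman and Kohn proved that identifiable equivariant networks are layerwise equivariant. For multi-layer perceptrons, their theorem needs exact equivariance of the whole end-to-end function under linear group actions. We weaken these hypotheses for Tanh networks of arbitrary depth and width. First, it suffices that the group preserves the decision boundary, provided that one piece of the boundary is not already cut out by a shallower subnetwork. Second, the actions may be nonlinear: all analytic semialgebraic actions are allowed. Third, for linear actions and under rank conditions on the weights, the distance to a layerwise equivariant network is bounded linearly by the probability that a transformation changes the predicted label. The proofs use the Ax–Schanuel theorem to recover the hidden layers from an arbitrarily small piece of the decision boundary.

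## 1. Introduction

Many learning tasks have symmetries, and the usual way to respect them is to compose equivariant layers. Unconstrained networks trained on symmetric data often acquire a similar structure, with features that transform linearly when the input is transformed (Lenc & Vedaldi, 2015; Bökman & Kahl, 2023).

Shahverdi et al. (2026, Theorem 4.1) gave an explanation. If a model is equivariant at a weakly identifiable parameter, then the group acts on the latent spaces and every layer is equivariant. The theorem applies to multi-layer perceptrons (MLPs) with Tanh activation, where the latent actions are signed permutations of the neurons.

Beyond identifiability, that theorem asks for three things. The entire function must be equivariant, although the symmetry of a classification task concerns only the labels. The actions must satisfy an *adjunction property*, meaning that they can be absorbed into the first and last layer, which excludes nonlinear actions on MLPs. Finally, equivariance must be exact.

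In this work, we relax all three requirements for Tanh networks. Identifiability of the function does not help with the first two. If only the labels are invariant, then $f$ and $f\circ g$ are known to agree only on a hypersurface. If $g$ is nonlinear, then $f\circ g$ is a priori not a network at all. We show instead that the rational span of the preactivations is an intrinsic object attached to the decision boundary: it is the smallest space of functions for which the Ax–Schanuel inequality becomes an equality. Every algebraic symmetry of the boundary must therefore preserve it.

Our contributions are the following:

- We prove layerwise equivariance from invariance of the decision boundary alone.
- We replace the adjunction property by the much weaker assumption that the actions are analytic and semialgebraic.
- We prove a linear stability bound in terms of label disagreement.
- We give examples showing why the hypotheses are needed.

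## 2. Related Work

**Layerwise equivariance.** The closest work is Shahverdi et al. (2026). It builds on results for shallow ReLU networks (Agrawal & Ostrowski, 2022) and for first layers (Marchetti et al., 2024). Two-layer ReLU networks are also treated by Bökman & Kahl (2023) and Chen et al. (2025). All of these start from an equivariant function and a linear action. From Shahverdi et al. we borrow the step that turns a unique matching of neurons into a group homomorphism.

**Identifiability.** Tanh networks are determined by their functions up to the evident symmetries (Sussmann, 1992; Fefferman, 1994; Vlačić & Bölcskei, 2021). Grohs & Trödler (2026) study rank and stable sampling for these networks. Recent work also covers generic polynomial activations (Kohn et al., 2026; Chang & Hendi, 2026) and ReLU (Grillo & Montúfar, 2026). These results use values of the function. They enlarge the class of models to which the theorem of Shahverdi et al. applies, but leave its symmetry hypotheses unchanged. For ReLU, Carlini et al. (2025) extract weights from labels by exploiting the piecewise linear geometry of the boundary. We know of no earlier rigidity theorem for decision boundaries of deep Tanh networks.

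**Functional transcendence.** Our main external tool is the theorem of Ax (1971). The idea of minimizing transcendence degree minus linear dimension comes from the predimension method of Hrushovski (1993), developed for exponential fields by Zilber (2005) and Kirby (2010). What we add is the computation of the minimizer for a decision boundary, and the recovery of layers and neurons from it.

## 3. Formalism

### 3.1. Networks

Let $\sigma=\tanh$, applied entrywise. The logistic sigmoid reduces to this case by an affine change of parameters. Fix a depth $L\ge2$ and widths $d=d_0,d_1,\dots,d_L$, and let $H=L-1$ be the number of hidden layers. A parameter $\theta=(W_i,b_i)_{i=1}^L$ defines *preactivations*
$$u_1(x)=W_1x+b_1,\qquad u_{i+1}=W_{i+1}\sigma(u_i)+b_{i+1},$$
and the function $f=f(\bullet;\theta)=u_L$. We write $u_{i,j}$ for the entries of $u_i$.

**Definition 3.1.** A parameter is *reduced* if, for $1\le i\le H$:

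- no row of $W_i$ and no column of $W_{i+1}$ vanishes,
- no two rows of $(W_i\mid b_i)$ agree up to sign.

Any parameter with nonconstant $f$ can be reduced without changing $f$, by deleting inactive neurons and merging redundant ones. This plays the role of passing to a submodel in Shahverdi et al. Padding with zeros restores the original widths.

### 3.2. Actions

**Definition 3.2.** An action of a group $G$ on $\mathbb R^n$ is *algebraic* if each $g\in G$ acts by a real-analytic map with semialgebraic graph.

This includes linear, affine and polynomial actions, as well as rational actions without real poles. The group itself is arbitrary.

### 3.3. Decision Boundaries

Let $d_L=1$. The *label* of $x$ is $\operatorname{sign}f(x)$, and the *decision boundary* is $\overline{\{f>0\}}\cap\overline{\{f<0\}}$. A homeomorphism that preserves the labels, or swaps them, preserves the decision boundary.

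A *cell* is an analytic submanifold of $\mathbb R^d$ that is analytically diffeomorphic to an open ball.

**Definition 3.3.** A *wall* is a cell $Z$ of dimension $d-1$ on which $f$ vanishes. It is *nondegenerate* if there is an index $j$ such that $u_{H,j}|_Z$ is nonconstant and differs from $\pm u_{H,k}|_Z$ for all $k\ne j$.

Thus a single neuron of the last hidden layer must be neither inactive nor redundant along $Z$. A degenerate wall lies in the zero set of $u_{H,1}-\mathrm{const}$ or of $u_{H,1}\pm u_{H,k}$, so it is already cut out by a shallower subnetwork.

## 4. Main Result

**Theorem 4.1.** *Let $\theta$ be reduced, and let $\rho_0$ be an algebraic action of $G$ on $\mathbb R^d$. Suppose that one of the following holds:*

- **(a)** *$f$ is equivariant for some algebraic action of $G$ on $\mathbb R^{d_L}$;*
- **(b)** *$d_L=1$, and the decision boundary is $G$-invariant and contains a nondegenerate wall.*

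*Then:*

1. *There are affine actions $\rho_i$ of $G$ on $\mathbb R^{d_i}$, $1\le i\le H$, with rational linear parts, such that*
$$W_i\,\rho_{i-1}(g)(y)+b_i=\rho_i(g)(W_iy+b_i)\qquad\text{for all }g\in G,\ y\in\mathbb R^{d_{i-1}}.\tag{1}$$
*For $1\le i<H$, the action $\rho_i$ is by signed permutation matrices.*

2. *Assume in case (a) that the output action is affine. Assume in case (b) that $d_H\ge3$ and that the rows of $W_H$ are linearly independent over $\mathbb Q$. Then $\rho_H$ can also be taken to act by signed permutation matrices, and (1) holds for $i=L$. Here $\rho_L$ is the output action in case (a), and a homomorphism $G\to\{\pm1\}$ in case (b).*

The proof is in Appendix A.

**Remark 4.2.** Let $G$ act on the latent space $(-1,1)^{d_i}$ by $\sigma\circ\rho_i(g)\circ\sigma^{-1}$. For a signed permutation this is just $\rho_i(g)$. Then (1) says that every hidden layer is equivariant. For linear actions, case (a) is the theorem of Shahverdi et al. for Tanh MLPs.

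**Remark 4.3.** In case (b), the proof uses only that $G$ maps one nondegenerate wall, however small, into $\{f=0\}$. Under part 2 this forces $f(g\cdot x)=\rho_L(g)f(x)$ on all of $\mathbb R^d$.

We now turn to approximate invariance. Call $\theta$ *regular* if:

- it is reduced, with $d_L=1$ and $d_H\ge3$,
- the rows of each of $W_1,\dots,W_H$ are linearly independent over $\mathbb Q$,
- $\nabla f$ is nowhere zero on some nondegenerate wall.

Let $G\subseteq\mathrm{GL}(d)$ be generated by a finite set $S$, and let $\mu$ be a probability measure on $\mathbb R^d$ with a continuous positive density. Set
$$\varepsilon(\theta)=\sum_{g\in S}\mu\{x:\operatorname{sign}f(gx;\theta)\ne\operatorname{sign}f(x;\theta)\}.$$
Let $\mathcal E$ be the set of parameters of the same architecture that satisfy (1) for $1\le i\le L$, with some signed permutation actions $\rho_1,\dots,\rho_H$ and with $\rho_L$ trivial.

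**Theorem 4.4.** *For every compact set $\mathcal C$ of regular parameters there is a constant $C$ such that*
$$\operatorname{dist}(\theta,\mathcal E)\le C\,\varepsilon(\theta)\qquad\text{for all }\theta\in\mathcal C.$$

The proof is in Appendix B.

## 5. Examples

### 5.1. Classifiers

**Full-rank networks.** Suppose that $d_L=1$ and $d_H\ge3$, that every $W_i$ has full row rank and no zero column, and that $f$ vanishes somewhere. Then $u_H$ and $f$ are submersions. Hence $\sigma(u_H)$ maps each wall onto an open piece of the hyperplane $W_Ly+b_L=0$. This equation involves at least three coordinates, so no relation $y_j=\mathrm{const}$ or $y_j=\pm y_k$ holds there. Every wall is thus nondegenerate. These parameters form an open set of regular parameters, on which invariant labels imply layerwise equivariance under signed permutations.

**One hidden layer.** For $L=2$ and reduced $\theta$, every wall that does not lie in a hyperplane is nondegenerate, at any width.

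**Several classes.** Let $\theta$ be reduced, and let $G$ act algebraically and permute the regions $D_a=\{f_a>f_b\text{ for all }b\neq a\}$. Suppose that rows $a$ and $b$ of $W_L$ differ in every entry, and that $\overline{D_a}\cap\overline{D_b}$ contains a nondegenerate wall $Z$ of $f_a-f_b$. Then a nonconstant difference of two logits vanishes on each $gZ$. Appendix A is written for this weaker assumption, so all conclusions of Theorem 4.1 about the hidden layers persist.

### 5.2. Nonlinear Actions

If $W_1$ is injective, then (1) shows that $\rho_0$ is affine. In this situation adjunction at the input is a conclusion of the theorem. If moreover $L\ge3$, then $G$ acts through a finite group.

**Analytic actions are too many.** The vector field $(\operatorname{sech}^2x_2,\,-\operatorname{sech}^2x_1,\,0)$ is bounded and analytic. Its flow is a non-affine analytic action of $\mathbb R$ that preserves $\sigma(x_1)+\sigma(x_2)+\sigma(x_3)$. So semialgebraicity cannot be dropped.

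**Identifiability is not enough.** Let $p$ be a polynomial of odd degree at least $3$ with $p'>0$ and $p(0)=0$. The network $p(x_1)+p(x_2)$ is invariant under the non-affine algebraic action
$$s\cdot x=\big(p^{-1}(p(x_1)+s),\;p^{-1}(p(x_2)-s)\big).$$
Yet it is identifiable, as a bias-free MLP, for generic $p$ of large degree (Kohn et al., 2026). The conclusion of Theorem 4.1 therefore does not follow from identifiability alone.

### 5.3. The Hypotheses in Case (b)

**Degenerate walls.** Put $h=\sigma(x_2+1)$ and $f=\sigma(h+\sigma(x_1))-\sigma(h)$. The label is $\operatorname{sign}x_1$, which is invariant under $x_2\mapsto-x_2$. This reflection does not act on $u_1=(x_1,x_2+1)$ by a signed permutation.

**Two neurons.** Let $\beta=\frac12\log3$ and $f=\sigma(x_1)+2\sigma(x_2+\beta)-2$. Then
$$f=\frac{3e^{2x_1+2x_2}-3e^{2x_1}-3e^{2x_2}-5}{(1+e^{2x_1})(1+3e^{2x_2})}.$$
The labels are invariant under swapping the inputs, but $f$ is not. The swap acts on the preactivations by $(v_1,v_2)\mapsto(v_2-\beta,v_1+\beta)$. Hence affine actions do occur in part 1, and the bound $d_H\ge3$ in part 2 is sharp.

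## 6. Conclusions, Limitations, and Future Work

For Tanh networks, layerwise equivariance already follows from an algebraic symmetry of the decision boundary. At regular parameters, the implication is stable.

Unlike the theorem of Shahverdi et al., ours is not architecture-agnostic, and Section 5.2 shows that some information about the activation is necessary. We do not treat GELU, SiLU, attention, or skip connections. The constant in Theorem 4.4 is not explicit. We also do not know how far the rational independence in part 2 of Theorem 4.1 can be weakened.

## A. Proof of the Main Result

### A.1. Tight Spaces

Let $M\subseteq\mathbb R^d$ be a cell. Its real-analytic functions form an integral domain $\mathcal O(M)$, and we work in its fraction field. We write $\operatorname{td}$ for transcendence degree over $\mathbb R$, and $x$ for the coordinates of $\mathbb R^d$ restricted to $M$. We use the following case of Ax (1971, Theorem 3).

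**Theorem (Ax).** *If $\gamma_1,\dots,\gamma_n\in\mathcal O(M)$ are linearly independent over $\mathbb Q$ modulo constants, then*
$$\operatorname{td}(\gamma_1,\dots,\gamma_n,e^{\gamma_1},\dots,e^{\gamma_n})\ge n+r,$$
*where $r$ is the generic rank of the Jacobian of $(\gamma_1,\dots,\gamma_n)$.*

A *space* on $M$ is a $\mathbb Q$-subspace $\Gamma\subseteq\mathcal O(M)$ that contains $\mathbb R$ and for which $\dim\Gamma:=\dim_{\mathbb Q}\Gamma/\mathbb R$ is finite. Let $K(\Gamma)$ be the field of elements that are algebraic over $\mathbb R(x,\gamma,e^\gamma:\gamma\in\Gamma)$, and put
$$\delta(\Gamma)=\operatorname{td}K(\Gamma)-\dim\Gamma.$$
Call $\Gamma$ *tight* if $\delta(\Gamma)=\dim M$.

**Lemma A.1.** *Every space has $\delta(\Gamma)\ge\dim M$. If $\Gamma$ is tight and $\Gamma'$ is a space with $\Gamma\subseteq\Gamma'\subseteq K(\Gamma)$, then $\Gamma'$ is tight. Moreover, the exponentials of a basis of $\Gamma'$ modulo $\Gamma$ are then algebraically independent over $K(\Gamma)$.*

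*Proof.* Let $\Gamma\subseteq\Gamma'\subseteq K(\Gamma)$, with basis $w_1,\dots,w_s$ of $\Gamma'$ modulo $\Gamma$. Then
$$\delta(\Gamma')=\delta(\Gamma)+\operatorname{trdeg}_{K(\Gamma)}(e^{w_1},\dots,e^{w_s})-s\le\delta(\Gamma).$$
For $\Gamma'=\Gamma+\operatorname{span}_{\mathbb Q}(x)$, Ax's theorem gives $\delta(\Gamma')\ge\dim M$. This proves the first claim. If $\Gamma$ is tight, the displayed inequality must then be an equality, which proves the rest. ∎

**Lemma A.2.** *Let $\Gamma$ be tight, and let $v_1,\dots,v_k\in\mathcal O(M)\cap K(\Gamma)$ be pairwise distinct up to sign. If $\sum_jc_j\sigma(v_j)\in K(\Gamma)$ with all $c_j\in\mathbb R\setminus\{0\}$, then all $v_j$ lie in $\Gamma$.*

*Proof.* Choose a basis $w=(w_1,\dots,w_s)$ of $\Gamma+\operatorname{span}_{\mathbb Q}(v_j)$ modulo $\Gamma$ such that $v_j=n_j\cdot w+\gamma_j$ with $n_j\in\mathbb Z^s$ and $\gamma_j\in\Gamma$. By Lemma A.1, the $e^{2w_l}$ are algebraically independent over $K(\Gamma)$. Hence the rational function
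$$\sum_jc_j\,\frac{e^{2\gamma_j}X^{n_j}-1}{e^{2\gamma_j}X^{n_j}+1}\in K(\Gamma)(X_1,\dots,X_s)$$
does not depend on $X$. After clearing denominators, the vanishing of its $X$-derivatives is a set of polynomial identities with coefficients in $\mathcal O(M)$. These may be evaluated at any $p\in M$.

Choose $p$ so that the pairs $(n_j,\gamma_j(p))$ remain distinct up to sign. Choose $a\in\mathbb R^s$ with $\mathbb Q$-independent entries, and substitute $X_l=e^{2a_lt}$. Then
$$\sum_jc_j\sigma(\alpha_jt+\beta_j),\qquad \alpha_j=a\cdot n_j,\quad\beta_j=\gamma_j(p),$$
is constant in $t$, and the pairs $(\alpha_j,\beta_j)$ are distinct up to sign.

This forces all $\alpha_j=0$ (Sussmann, 1992). Indeed, otherwise take $j$ with $|\alpha_j|$ maximal. The pole of the $j$-th term at $t=-\beta_j/\alpha_j+\mathrm i\pi/(2|\alpha_j|)$ is shared by no other term, which is impossible. So all $n_j=0$. ∎

### A.2. The Spaces of a Network

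For $1\le i\le H$, let $\Lambda_i=\mathbb R+\operatorname{span}_{\mathbb Q}(u_{i,1},\dots,u_{i,d_i})\subseteq\mathcal O(\mathbb R^d)$. Put
$$\Lambda_{\le i}=\mathbb R+\Lambda_1+\dots+\Lambda_i,\qquad\Lambda_{<i}=\Lambda_{\le i-1},\qquad\Lambda=\Lambda_{\le H}.$$
Since $\sigma(v)$ is a rational function of $e^v$, we have $\Lambda_{\le i}\subseteq K(\Lambda_{<i})$. The same holds after restriction to any cell.

A network is *reduced along $M$* if the preactivations within each hidden layer are nonconstant and distinct up to sign on $M$, and no column of $W_2,\dots,W_L$ vanishes. We can reduce any network along $M$ by repeating three operations:

- delete a neuron that is constant on $M$, adding its contribution to the next biases;
- merge two neurons of one layer that agree up to sign on $M$;
- delete a neuron whose outgoing weights vanish.

These operations do not change the restrictions to $M$ of the output or of the remaining preactivations.

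**Lemma A.3.** *Let a network be reduced along $M$, and let $\Gamma$ be tight on $M$. If the entries of $f|_M$ lie in $K(\Gamma)$, then $\Lambda|_M\subseteq\Gamma$.*

*Proof.* Put $\Gamma_l=\Gamma+\Lambda_{\le l}|_M$. Then $\Gamma_l\subseteq K(\Gamma_{l-1})$, so all $\Gamma_l$ are tight by Lemma A.1.

Suppose that the entries of $u_{i+1}|_M$ lie in $K(\Gamma)$, as they do for $i=H$. Fix a row of $W_{i+1}$, and consider the functions $u_{i,j}|_M$ with a nonzero coefficient in that row. They lie in $\Gamma_i$. If they lie in $\Gamma_l$ with $l\ge1$, then they lie in $K(\Gamma_{l-1})$, and hence in $\Gamma_{l-1}$ by Lemma A.2. So they lie in $\Gamma_0=\Gamma$.

Since no column vanishes, all entries of $u_i|_M$ lie in $\Gamma\subseteq K(\Gamma)$. We conclude by downward induction on $i$. ∎

From now on $\theta$ is reduced. On $\mathbb R^d$ the space $\mathbb R$ is tight, and hence so is every $\Lambda_{\le i}$.

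**Lemma A.4.** *On $\mathbb R^d$, the following hold for $1\le i\le H$:*

1. *The entries of $u_i$ are nonconstant and distinct up to sign, and $\Lambda_i\cap\Lambda_{<i}=\mathbb R$.*
2. *If $v_1,\dots,v_k\in\Lambda_i$ are nonconstant and distinct up to sign, then no nontrivial real combination of the $\sigma(v_j)$ lies in $K(\Lambda_{<i})$.*
3. *$\Lambda\cap K(\Lambda_{<i})=\Lambda_{\le i}$.*

*Proof.* Item 1 is clear for $i=1$, and it implies item 2 for the same $i$ by Lemma A.2. Items 1 and 2 for $i$ show that $a^\top u_{i+1}\notin K(\Lambda_{<i})$ whenever $a^\top W_{i+1}\ne0$. This field contains $\Lambda_{\le i}$, and $\theta$ is reduced, so item 1 follows for $i+1$.

The same observation shows that an element of $\Lambda_{\le l+1}\setminus\Lambda_{\le l}$ lies outside $K(\Lambda_{<l})$. Applying this for $i\le l<H$ gives item 3. ∎

Choose a basis of $\Lambda_i$ modulo $\mathbb R$ in which the $u_{i,j}$ have integer coordinates. Let $t_i$ be the tuple of exponentials of this basis, and put $t_0=x$. Then:

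- $u_{i+1}$ is a rational function of $t_i$, with a denominator that vanishes nowhere on $\mathbb R^d$;
- $K(\Lambda_{\le i})$ is algebraic over $\mathbb R(t_0,\dots,t_i)$, also after restriction to a cell;
- the entries of $t_0,\dots,t_H$ are algebraically independent on $\mathbb R^d$, by Lemmas A.1 and A.4.

### A.3. Walls

Let $Z$ be a cell of dimension $d-1$. Its *level* $\ell$ is the least $i$ such that the entries of $t_0,\dots,t_i$ are algebraically dependent on $Z$, and $\ell=\infty$ if there is none. We record three facts.

**(L1)** *If $i<\ell$ and $h\in\mathcal O(\mathbb R^d)\cap K(\Lambda_{\le i})$ vanishes on $Z$, then $h=0$.*

Otherwise $h$ satisfies an equation $\sum_ka_kh^k=0$ with $a_k\in\mathbb R[t_0,\dots,t_i]$ and $a_0\neq0$. Then $a_0$ vanishes on $Z$, contradicting $i<\ell$.

**(L2)** *If $\ell\le H$, then restriction to $Z$ is injective on $\Lambda_{\le\ell}$, its image is tight, and $\operatorname{td}(t_0,\dots,t_\ell)=d+\dim\Lambda_{\le\ell}-1$ on $Z$.*

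Injectivity is trivial for $\ell=0$. For $\ell\geq1$ it follows from (L1) and $\Lambda_{\le\ell}\subseteq K(\Lambda_{<\ell})$. The algebraic dependence then gives $\delta\le d-1$, and Lemma A.1 gives equality.

**(L3)** *If $c_0'+c'\cdot\sigma(u_H)$ vanishes on $Z$ for some $c_0'\in\mathbb R$ and $c'\ne0$, then $\ell\le H$.*

Indeed, by Lemma A.4 this is a nonzero rational function of $t_H$.

The next statement is the core of the argument.

**Proposition A.5.** *A nondegenerate wall $Z$ has level $H$, and $\Lambda|_Z$ is the smallest tight space on $Z$.*

*Proof.* By (L3), $\ell\le H$. Suppose that $\ell<H$.

Reduce $\theta$ along $Z$, obtaining $\tilde\theta$. The neuron singled out in Definition 3.3 survives and is nonconstant on $Z$, so no layer of $\tilde\theta$ is empty. Let $J$ index the surviving neurons of layer $\ell+1$. Let $v=(u_{\ell+1,j})_{j\in J}$ be their preactivations in the original network.

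The output of $\tilde\theta$ vanishes on $Z$. By (L2) and Lemma A.3, the entries of $v|_Z$ lie in $\Lambda_{\le\ell}|_Z$. They are nonconstant, so $\ell\ge1$.

Put $s=(t_0,\dots,t_{\ell-1})$, and write $|\cdot|$ for the length of a tuple. On $Z$, the entries of $v$ lie both in $\mathbb R(s)$ and in $\mathbb R(t_\ell)$. With (L2) this gives, on $Z$,
$$|s|+|t_\ell|-1=\operatorname{td}(s,t_\ell)\le|s|+\operatorname{td}(t_\ell)-\operatorname{td}(v).$$
Since $\operatorname{td}(v)\ge1$, we get $\operatorname{td}(t_\ell)=|t_\ell|$ and $\operatorname{td}(v)=1$ on $Z$. Thus restriction to $Z$ is a field embedding of $\mathbb R(t_\ell)$, and $\operatorname{td}(v)=1$ on $\mathbb R^d$ as well. In particular, the Jacobian of $v$ has rank at most one at every point of $\mathbb R^d$.

Let $\hat f$ be the network that computes $v$ as in $\theta$ and continues with the later layers of $\tilde\theta$. It is a function of $v$, and it vanishes on $Z$. Pick an entry $v_j$ and a point $p\in Z$ where $v_j|_Z$ has nonzero differential. By the constant rank theorem, $\hat f=\psi(v_j)$ near $p$ in $\mathbb R^d$, for some function $\psi$. The values of $v_j$ on $Z$ near $p$ fill a neighborhood of $v_j(p)$, so $\psi$ vanishes there. By analyticity, $\hat f=0$ on $\mathbb R^d$.

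On the other hand, the distinguished neuron of $\hat f$ is nonconstant and distinct up to sign from the others in its layer, since this holds on $Z$. It therefore survives reduction along $\mathbb R^d$. Lemma A.3 with $M=\mathbb R^d$ and $\Gamma=\mathbb R$ shows that it is constant. This is a contradiction.

Hence $\ell=H$. By (L2), $\Lambda|_Z$ is tight and restriction is injective on $\Lambda$. By Lemma A.4, $\theta$ is then reduced along $Z$. Lemma A.3 shows that every tight space on $Z$ contains $\Lambda|_Z$. ∎

### A.4. Symmetries Preserve the Layers

We need one standard fact. If $B$ is analytic and semialgebraic, and $h$ is a tuple of analytic functions on a cell, then $B\circ h$ is algebraic over $\mathbb R(h)$. Indeed, the Zariski closure $Y$ of the image of $h$ has dimension $\operatorname{td}(h)$. So do the graph of $B|_Y$ and its Zariski closure (Bochnak et al., 1998, §2.8).

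Let $g\in G$, and write $g^*h=h\circ\rho_0(g)$. Applying this fact to $g$ and $g^{-1}$ shows that $g^*K(\Gamma)=K(g^*\Gamma)$ for each space $\Gamma$ on $gM$. Hence $g^*\colon\mathcal O(gM)\to\mathcal O(M)$ preserves tightness.

In case (b), fix a nondegenerate wall $Z$ in the decision boundary. We use only that, for each $g$,
$$c_0'+c'\cdot\sigma(u_H)\ \text{ vanishes on }gZ\quad\text{for some }c'_0\in\mathbb R,\ c'\neq0.\tag{2}$$
Under (b) this holds with $(c',c_0')=(W_L,b_L)$.

**Proposition A.6.** *In both cases, $g^*\Lambda_i=\Lambda_i$ for $1\le i\le H$.*

*Proof.* Write $\Lambda'=g^*\Lambda$, and likewise for its subspaces. Lemma A.4 holds for these spaces by pullback. We first show that $\Lambda\subseteq\Lambda'$, which gives $\Lambda=\Lambda'$ by dimension.

*Case (a).* The space $\Lambda'$ is tight, and the entries of $g^*f$ lie in $K(\Lambda')$. So do the entries of $f=g^{-1}\cdot(g^*f)$, because the output action is algebraic. Lemma A.3 gives $\Lambda\subseteq\Lambda'$.

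*Case (b).* By (2) and (L3), the cell $gZ$ has level $\ell'\le H$. By (L2), the space $\Lambda'_{\le\ell'}|_Z$ is tight. It therefore contains $\Lambda|_Z$, whose dimension is $\dim\Lambda$. Since $\dim\Lambda_{<H}<\dim\Lambda$, we obtain $\ell'=H$.

We show that $\Lambda_{\le i}\subseteq\Lambda'_{\le i}$ by induction on $i$, the case $i=0$ being trivial. Let $\lambda\in\Lambda_i$, and choose $\lambda'\in\Lambda'$ that agrees with $\lambda$ on $Z$. By induction, $\lambda\in K(\Lambda'_{<i})$. So $\lambda-\lambda'\in K(\Lambda'_{<H})$, and (L1) for $gZ$ gives $\lambda=\lambda'$. Thus $\lambda\in\Lambda'\cap K(\Lambda'_{<i})=\Lambda'_{\le i}$.

*Separating the layers.* From $\Lambda=\Lambda'$ and Lemma A.4(3) we get $\Lambda_{\le i}=\Lambda'_{\le i}$ for all $i$, by induction. In particular $\Lambda_1=\Lambda_1'$.

Suppose that $\Lambda_{i-1}=\Lambda'_{i-1}$. Write $\lambda'\in\Lambda'_i$ as $\lambda+\nu$ with $\lambda\in\Lambda_i$ and $\nu\in\Lambda_{<i}$. Both $\lambda$ and $\lambda'$ are algebraic over $\mathbb R(t_{i-1})$, while $\nu\in\mathbb R(t_0,\dots,t_{i-2})$. By algebraic independence, $\nu$ is constant. So $\Lambda_i'\subseteq\Lambda_i$, and the dimensions agree. ∎

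### A.5. The Last Hidden Layer

Let $n\ge3$, and let $c\in\mathbb R^n$ have no zero entry. We use a classical observation on Pexider's equation.

**(P)** *If $\sum_jm_j(y_j)$ is constant on an open piece of the hyperplane $c_0+c\cdot y=0$, where the $m_j$ are complex-valued analytic functions, then each $m_j$ is affine there.*

To see this, let $j,k,l$ be distinct. Differentiating along $e_j/c_j-e_k/c_k$ and then along $e_j/c_j-e_l/c_l$ gives $m_j''=0$. Note also that, with $y=\sigma(v)$,
$$\sigma(v+\tau)=\frac{y\cosh\tau+\sinh\tau}{\cosh\tau+y\sinh\tau}\quad\text{is affine in }y\text{ only if }\tau\in\mathrm i\pi\mathbb Z.\tag{3}$$

Define $\mathcal H=\{v\in\mathbb R^n:c_0+c\cdot\sigma(v)=0\}$. Define $\mathcal H'$ in the same way from $c_0'$ and any $c'\ne0$. When nonempty, these are smooth analytic hypersurfaces. They are connected, being convex in the coordinates $y=\sigma(v)$. In the coordinates $X_j=e^{2v_j}$, the hypersurface $\mathcal H$ is cut out by
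$$F(X)=(c_0+c\cdot y)\prod_j(1+X_j)=\sum_{\epsilon\in\{\pm1\}^n}(c_0+c\cdot\epsilon)\,X^{(\epsilon+\mathbf 1)/2}.$$
Let $F'$ be the corresponding polynomial for $\mathcal H'$.

**Lemma A.7.** *Let $\varphi(v)=Av+\tau$ with $A\in\mathrm{GL}_n(\mathbb Q)$ and $\tau\in\mathbb R^n$. If $\varphi$ maps a nonempty open piece of $\mathcal H$ into $\mathcal H'$, then $A$ is a signed permutation matrix and $\tau=0$.*

*Proof.* Analytic continuation in both directions gives $\varphi(\mathcal H)=\mathcal H'$.

*No entry of $c'$ vanishes.* If $c_k'=0$, then $a=A^{-1}e_k$ is everywhere tangent to $\mathcal H$. So $\sum_ja_jc_j(1-y_j^2)=0$ on $\mathcal H$, and (P) gives $a=0$, which is absurd. The roles of $\mathcal H$ and $\mathcal H'$ are now symmetric.

*The matrix $A$ is integral.* On $\mathcal H$, the field $k=\mathbb C(y)$ is the function field of the hyperplane $c_0+c\cdot y=0$, and $X_j=(1+y_j)/(1-y_j)$. Along the divisor $y_j=-1$, the function $X_j$ has order one. Since $n\ge3$, the other $X_l$ have order zero there.

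Choose $N\ge1$ with $NA$ integral. By Kummer theory, the extension $k(e^{2v_1/N},\dots,e^{2v_n/N})$ of $k$ has Galois group $(\mathbb Z/N)^n$. Take the automorphism that multiplies $e^{2v_j/N}$ by $e^{2\pi\mathrm i/N}$ and fixes the other generators. Applying it to $c_0'+c'\cdot\sigma(\varphi(v))=0$ yields the meromorphic identity
$$c_0'+\sum_lc_l'\,\sigma(v_l'+\mathrm i\pi A_{lj})=0\qquad\text{for }v'\in\mathcal H'.$$
By (P) and (3), all $A_{lj}$ are integers. By symmetry, $A\in\mathrm{GL}_n(\mathbb Z)$.

*The polynomials $F$ and $F'$ are irreducible.* As $F$ is multi-affine, two nonconstant factors would involve disjoint sets of variables. Then $c_0+c\cdot y=G_1G_2$, where $G_1$ and $G_2$ depend on complementary nonempty sets of the $y_j$. Take $j$ in the first set and $l$ in the second. Then $c_jc_l=G_1G_2\,\partial_j\partial_l(G_1G_2)=0$, a contradiction. The same argument applies to $F'$.

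*The matrix $A$ is a signed permutation.* The map $\varphi$ induces an automorphism of the ring of Laurent polynomials in $X$. The functions $X_j$ have transcendence degree $n-1$ on $\mathcal H$, so $F$ generates their ideal of relations. The pullback of $F'$ is irreducible and lies in this ideal. It is therefore $F$ times a scalar and a Laurent monomial.

Let $a=Ae_j$ and $E=\{\epsilon\in\{\pm1\}^n:c_0'+c'\cdot\epsilon\ne0\}$. Comparing exponents of $X_j$ gives
$$\omega:=\tfrac12\Big(\max_{\epsilon\in E}a\cdot\epsilon-\min_{\epsilon\in E}a\cdot\epsilon\Big)\le1.$$
Every edge of the cube has an endpoint in $E$, because no $c_l'$ vanishes. If $a$ has a zero entry, it follows that $\omega=\|a\|_1$. Then $a$ is a standard basis vector up to sign.

Suppose instead that $m=\min_l|a_l|\ge1$. If one of the vertices $\pm\operatorname{sign}a$ were in $E$, we would have $\omega\ge\|a\|_1-m\ge2$. So neither is, which means that $c_0'=0$ and $c'\cdot\operatorname{sign}a=0$. Moreover,
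$$1\ge\omega\ge\|a\|_1-2m\ge\max_l|a_l|,$$
so $a=\operatorname{sign}a$. Hence $a$ is tangent to $\mathcal H'$ at the origin. But $e_j$ is nowhere tangent to $\mathcal H$, a contradiction.

Thus $A$ is a signed permutation matrix. Finally, apply (P) and (3) to $c_0'+c'\cdot\sigma(Av+\tau)=0$ on $\mathcal H$. Since $\tau$ is real, this gives $\tau=0$. ∎

### A.6. Proof of Theorem 4.1

*Descent.* Let $1\le i\le H$. Suppose that $g^*u_{i+1}=\rho_{i+1}(g)(u_{i+1})$ for an affine action $\rho_{i+1}$, that is,
$$W_{i+1}\sigma(g^*u_i)+b_{i+1}=\rho_{i+1}(g)\big(W_{i+1}\sigma(u_i)+b_{i+1}\big).\tag{4}$$
By Proposition A.6, the entries of $g^*u_i$ lie in $\Lambda_i$. They are nonconstant and distinct up to sign, and each occurs in (4) with a nonzero column of coefficients. By Lemma A.4(2), each equals an entry of $u_i$ up to sign.

So $g^*u_i=\rho_i(g)u_i$ for a unique signed permutation matrix $\rho_i(g)$. Since $u_i(gh\cdot x)=\rho_i(g)\rho_i(h)u_i(x)$, uniqueness makes $\rho_i$ a homomorphism. The functions $1,\sigma(u_{i,1}),\dots,\sigma(u_{i,d_i})$ are linearly independent, so (4) gives (1) for layer $i+1$. Repeat this down to $i=1$. There, the identity $g^*u_1=\rho_1(g)(u_1)$ is (1) for the first layer.

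*Part 1.* After an affine change of coordinates on $\mathbb R^{d_H}$ with rational linear part, we have $u_H=(w,0)$, where $w$ is a basis of $\Lambda_H$ modulo $\mathbb R$. By Proposition A.6, $g^*w=A(g)w+\tau(g)$ for a unique invertible rational matrix $A(g)$ and a unique real vector $\tau(g)$. By uniqueness, this is an action. Extend it by the identity on the remaining coordinates to obtain $\rho_H$. Then $g^*u_H=\rho_H(g)(u_H)$. If $H=1$, this is (1). Otherwise, descend from $i=H-1$.

*Part 2, case (a).* The output action is affine, so we may descend from $i=H$.

*Part 2, case (b).* Put $n=d_H$ and $(c,c_0)=(W_L,b_L)$. By the assumption on $W_H$ and Lemma A.4, the entries of $u_H$ form a basis of $\Lambda_H$ modulo $\mathbb R$. Write $\rho_H(g)=\varphi$, with $\varphi(v)=Av+\tau$, and choose $N\ge1$ with $NA$ integral.

By Proposition A.5 and (L2), the functions $Y_j=e^{2u_{H,j}/N}$ have transcendence degree at least $n-1$ on $Z$. They satisfy $F(Y_1^N,\dots,Y_n^N)=0$ there. So their ideal of relations in $\mathbb R[Y^{\pm1}]$ is a prime of height one, generated by some $Q$. This $Q$ divides $F(Y^N)$. By (2), it also divides the pullback of $F'$ under $\varphi$.

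At a point of $u_H(Z)$, the differential of $F(Y^N)$ is nonzero, so the cofactor $F(Y^N)/Q$ does not vanish there. Hence $Q$ vanishes on an open piece of $\mathcal H$, and $\varphi$ maps this piece into $\mathcal H'$. By Lemma A.7, $\rho_H(g)=A$ is a signed permutation matrix.

Finally, take $(c',c_0')=(c,c_0)$. The affine function $c_0+c\cdot Ay$ vanishes on an open piece of the hyperplane $c_0+c\cdot y=0$. So it equals $\rho_L(g)(c_0+c\cdot y)$ for a unique scalar $\rho_L(g)$. This scalar is $\pm1$ because $A$ is orthogonal, and it is multiplicative in $g$ by uniqueness. This is (1) for $i=L$. ∎

## B. Proof of the Stability Bound

We prove Theorem 4.4. The zero set of a nonzero analytic function is null, so $\varepsilon$ is continuous on $\mathcal C$ by dominated convergence. Also $0\in\mathcal E$, so the distance to $\mathcal E$ is bounded on $\mathcal C$. By compactness, it suffices to prove the bound near each $\theta^*\in\mathcal C$ with $\varepsilon(\theta^*)=0$. Let $f=f(\bullet;\theta^*)$, and let $Z$ be a nondegenerate wall on which $\nabla f\neq0$. Then $Z$ lies in the decision boundary.

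*Step 1: symmetries of the parameter space.* For $g\in S$, the open sets $\{f>0\}$ and $\{f\circ g>0\}$ differ by a null set, so they have the same closure. The same holds for the negative sets. Hence $G$ preserves the decision boundary. Theorem 4.1 provides signed permutation actions $\rho_i$, and $\rho_L$ is trivial because labels are preserved. Define linear maps on parameters by
$$T_g\colon(W_i,b_i)_i\mapsto\big(\rho_i(g)^{-1}W_i\,\rho_{i-1}(g),\ \rho_i(g)^{-1}b_i\big)_i.$$
They fix $\theta^*$, preserve $\|W_L\|$, and satisfy $f(x;T_g\theta)=f(gx;\theta)$. The common fixed space of the $T_g$, $g\in S$, lies in $\mathcal E$. By linear algebra,
$$\operatorname{dist}(\theta,\mathcal E)\le C_1\sum_{g\in S}\|T_g\theta-\theta\|.\tag{5}$$

*Step 2: infinitesimal rigidity.* Let a dot denote the derivative at $\theta^*$ in a direction $\dot\theta$. Suppose that $\dot f$ vanishes on an open piece of $Z$, hence on $Z$, and that $\|W_L\|$ has derivative zero. We show that $\dot\theta=0$.

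Put $y_i=\sigma(u_i)$. By regularity, the entries of $u_i$ form a basis of $\Lambda_i$ modulo $\mathbb R$. By Proposition A.5 and (L2), the transcendence degree of $(x,y_1,\dots,y_H)$ on $Z$ is one less than the length of this tuple. So its ideal of relations on $Z$ is generated by the irreducible polynomial $W_Ly_H+b_L$.

Regard $\dot u_i$ as a polynomial in the indeterminates $x,y_1,\dots,y_{i-1}$, through $\dot u_1=\dot W_1x+\dot b_1$ and
$$\dot u_{i+1}=\dot W_{i+1}y_i+\dot b_{i+1}+W_{i+1}\operatorname{diag}(1-y_i^2)\,\dot u_i.\tag{6}$$
Then $\dot f=\dot u_L$ vanishes whenever $W_Ly_H+b_L=0$. Fixing the other variables and applying (P) gives $\dot u_H=0$. So $(\dot W_L,\dot b_L)$ is a multiple of $(W_L,b_L)$. It vanishes, since $\|W_L\|$ is stationary.

Now suppose that $\dot u_{i+1}=0$ for some $1\le i<H$. No column of $W_{i+1}$ vanishes, so the coefficients of $y_{i,j}^2$ in (6) give $\dot u_i=0$. Then $\dot W_{i+1}=0$ and $\dot b_{i+1}=0$. Descending to $\dot u_1=0$ gives $\dot\theta=0$.

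*Step 3: from labels to weights.* Take a small box around a point of $Z$, reordering coordinates so that $\partial f/\partial x_d\neq0$ on it. For $\theta$ near $\theta^*$, the zero set of $f(\bullet;\theta)$ in this box is a graph $x_d=h_\theta(x_1,\dots,x_{d-1})$ over a compact base $D$.

The map $\theta\mapsto(h_\theta,\|W_L\|)\in L^1(D)\times\mathbb R$ is continuously differentiable, and $\dot h=-\dot f/\partial_{x_d}f$. By Step 2, its differential at $\theta^*$ is injective. The map is therefore bi-Lipschitz near $\theta^*$.

Between the graphs of $h_\theta$ and $h_{\theta'}$, the two networks assign different labels. The density of $\mu$ is bounded below on the box. Take $\theta'=T_g\theta$, which has the same value of $\|W_L\|$ as $\theta$. For $\theta$ near $\theta^*$ we obtain
$$\|T_g\theta-\theta\|\le C_2\,\mu\{x:\operatorname{sign}f(gx;\theta)\ne\operatorname{sign}f(x;\theta)\}.$$
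Summing over $g\in S$ and applying (5) completes the proof. ∎
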